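# From Marginal Wasserstein Distances to Near-Optimal Couplings of Completely Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** Completely random measures are usually compared through the Wasserstein distances between the masses they assign to sets, or through a coupling that matches their jumps one by one. The first approach gives no joint realization, and the second can overstate the discrepancy by an arbitrarily large factor. We consider two completely random measures on the line, with finite mean and no fixed atoms, and assume that the first has self-decomposable masses, as gamma and generalized gamma measures do. Neither needs to be homogeneous. We construct one coupling that is optimal, up to a factor depending only on $p$, for an oscillation cost of every order $1<p<\infty$. We determine the order of the optimal cost both from the marginal distances and from the Lévy intensities. Under this coupling the marginal distances also control the moments of the Kolmogorov distance between the two measures. The same results hold for two sequences of independent variables, one of which has unimodal terms. This gives an inequality of Sakhanenko type with an arbitrary unimodal target in place of a Gaussian one, and with Wasserstein distances in place of moments.

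**Key words:** Bayesian nonparametrics, Completely random measures, Strong approximation, Unimodality, Wasserstein distance.

## 1 Introduction

Suppose that two Bayesian models differ only in the law of a random measure, which may be normalized to a random probability [19] or used to define a hazard [7, 11]. To assess the effect of replacing one prior by the other, one would like to realize both on the same probability space with trajectories that stay close. Such a coupling bounds the change in all Lipschitz functionals of the model at once.

Catalano, Lijoi and Prünster [4] proposed to compare two completely random measures (CRMs) through

$$d_W(\tilde\mu_1,\tilde\mu_2)=\sup_x W_1\big(\tilde\mu_1((-\infty,x]),\tilde\mu_2((-\infty,x])\big).$$

Here the coupling may change with $x$. They bounded $d_W$ from below by a difference of means and from above by the cost of matching jumps of equal rank; see also [5, 16]. Bounds of the same two types hold for a distance between the entire laws [3]. Jump-by-jump couplings give sharp rates for certain small-time stable limits [10], and optimality among immersion couplings is studied in [14]. In general, however, the errors of such a coupling accumulate like a random walk, even when the marginal distances stay bounded.

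For a Gaussian target this accumulation can be avoided, as shown by Komlós, Major and Tusnády [12]; see [6, 9] for other constructions. In particular, Sakhanenko [20] proved that independent centered variables $Y_k$ can be coupled with independent centered Gaussian variables $X_k$ of the same variances so that

$$\mathbb E\max_j\Big|\sum_{k\le j}(X_k-Y_k)\Big|^p\le C_p\sum_k\mathbb E|Y_k|^p,\qquad p\ge2. \tag{1}$$

One could compare two priors by approximating each with a Gaussian process. The resulting bound does not vanish when the priors coincide, so it cannot measure sensitivity.

We show that the marginal distances themselves govern the coupling of the trajectories. Let both CRMs have finite mean and no fixed atoms, and let $\tilde\mu_1$ have self-decomposable masses. Then one coupling satisfies, for every $1<p<\infty$,

$$\mathbb E\sup_x\big|\tilde\mu_1((-\infty,x])-\tilde\mu_2((-\infty,x])\big|^p\le C_p\sup_\Pi\sum_{I\in\Pi}W_p^p\big(\tilde\mu_1(I),\tilde\mu_2(I)\big). \tag{2}$$

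Here and below $\Pi$ ranges over finite families of disjoint intervals, and $C_p$ depends only on $p$. For a stronger cost, which counts oscillations of all sizes, we obtain matching upper and lower bounds. The results follow from a theorem on independent variables with one sequence unimodal, which contains (1) up to the value of $C_p$.

The work is organized as follows. Section 2 introduces the quantities to be compared, and Section 3 states the general bounds. Section 4 specializes them to gamma CRMs. The proofs are in Section 5.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants. We write $\asymp_p$ for equality up to factors depending only on $p$.

For real random variables $X,Y$, let $W_p^p(X,Y)$ be the infimum of $\mathbb E|X-Y|^p$ over all couplings. For $\varepsilon\ge0$ we also set

$$W^{\varepsilon}(X,Y)=\inf\mathbb E(|X-Y|-\varepsilon)_+ .$$

A one-sided version of this cost is used in [13]. The quantile coupling attains all these infima. The two costs are related by

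$$|y|^p=p(p-1)\int_0^\infty\varepsilon^{p-2}(|y|-\varepsilon)_+\,d\varepsilon,\qquad p>1. \tag{3}$$

Throughout, $\tilde\mu_1,\tilde\mu_2$ are CRMs on $\mathbb R$ with finite mean total mass and with neither fixed atoms nor a deterministic part. Their Lévy intensities can be written as $\nu_i(ds,dx)=\rho_i(ds|x)\alpha(dx)$ for a common finite diffuse measure $\alpha$. Let $y_i(\cdot,x)$ be the generalized inverse of $s\mapsto\rho_i((s,\infty)|x)$.

If $(r_j,x_j)$ are the points of a Poisson process with intensity $dr\,\alpha(dx)$ on $(0,\infty)\times\mathbb R$, then $\sum_jy_i(r_j,x_j)\delta_{x_j}$ has the law of $\tilde\mu_i$ [8]. Using the same points for $i=1,2$ gives the *jump-by-jump coupling*. We put

$$J_p=\iint|y_1-y_2|^p\,dr\,\alpha(dx),\qquad J(\varepsilon)=\iint(|y_1-y_2|-\varepsilon)_+\,dr\,\alpha(dx).$$

For an interval $I$ we use the Fourier distance

$$\beta(I)=\sup_{\xi\ne0}\frac{|\mathbb Ee^{i\xi\tilde\mu_1(I)}-\mathbb Ee^{i\xi\tilde\mu_2(I)}|}{|\xi|}\le W_1(\tilde\mu_1(I),\tilde\mu_2(I)).$$

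It is expressed in terms of $\nu_1,\nu_2$ by the Lévy–Khintchine formula, and it serves as a lower bound in [10, 16].

We denote by $K(m_1,m_2)=\sup_x|(m_1-m_2)((-\infty,x])|$ the Kolmogorov distance. For a finite signed measure $m$ define

$$\|m\|_{(p)}^p=\sup_\Pi\sum_{I\in\Pi}|m(I)|^p,\qquad V_\varepsilon(m)=\sup_\Pi\sum_{I\in\Pi}(|m(I)|-\varepsilon)_+ .$$

These are the $p$-variation and the truncated variation [15] of the cumulative function. The *oscillation cost* of order $p>1$ is

$$N_p(m)=p(p-1)\int_0^\infty\varepsilon^{p-2}V_\varepsilon(m)\,d\varepsilon .$$

It arises from real interpolation between bounded functions and functions of bounded variation; compare [18]. By (3),

$$K(m_1,m_2)^p\le\|m_1-m_2\|_{(p)}^p\le N_p(m_1-m_2).$$

To treat all $p$ together we use the following notion.

**Definition 1.** The *profile* of a continuous nonincreasing function $\Omega:[0,\infty)\to[0,\infty)$ is $\widehat\Omega(t)=\inf_{\varepsilon\ge0}\{\varepsilon+\Omega(\varepsilon)/t\}$, for $t>0$.

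1. The *path profile* $\mathsf P$ of a coupling is the profile of $\mathbb EV_\varepsilon(\tilde\mu_1-\tilde\mu_2)$.
2. The *marginal profile* $\mathsf M$ is the profile of $\sup_\Pi\sum_{I\in\Pi}W^\varepsilon(\tilde\mu_1(I),\tilde\mu_2(I))$.
3. The *Lévy profile* $\mathsf L$ is the profile of $J(\varepsilon)+\sup_\Pi\sum_{I\in\Pi}(\beta(I)-\varepsilon)_+$.

One may think of a profile at $t$ as the average size of the $t$ largest discrepancies. Only $\mathsf P$ depends on a coupling.

If $\lambda(t)$ solves $\Omega(\lambda)=t\lambda$, then $\lambda\le\widehat\Omega\le2\lambda$. Moreover, $\lambda(t)>\varepsilon$ exactly when $t<\Omega(\varepsilon)/\varepsilon$. Hence

$$\int_0^\infty\widehat\Omega(t)^p\,dt\asymp_p\int_0^\infty\varepsilon^{p-2}\Omega(\varepsilon)\,d\varepsilon. \tag{4}$$

## 3 Coupling Bounds for Completely Random Measures

We impose a shape condition on the first measure only:

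$$\rho_1(ds|x)=\frac{k(s,x)}{s}\,ds,\quad\text{with }k(\cdot,x)\text{ nonincreasing}. \tag{S}$$

Under (S) the masses of $\tilde\mu_1$ are self-decomposable. The condition holds for gamma and generalized gamma CRMs, and for beta CRMs with concentration at least one, also when their parameters depend on $x$.

**Theorem 1.** *Every coupling of $\tilde\mu_1$ and $\tilde\mu_2$ satisfies $\frac12\mathsf L\le\mathsf M\le\mathsf P$. If* (S) *holds, there is a coupling such that, for all $t>0$,*

$$\mathsf P(t)\le C\int_0^\infty\mathsf L(st)\,\frac{\log^5(e+s)}{1+s}\,ds. \tag{5}$$

The averaging in (5) is bounded on $L^p(0,\infty)$ for $1<p<\infty$, so the upper and lower bounds match in each of these norms.

**Corollary 1.** *Assume* (S) *and let $1<p<\infty$. The coupling in* (5) *has the following properties.*

1. *It minimizes $\mathbb EN_p(\tilde\mu_1-\tilde\mu_2)$ among all couplings, up to a factor depending only on $p$, and*

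$$\begin{aligned}\mathbb EN_p(\tilde\mu_1-\tilde\mu_2)&\asymp_p\int_0^\infty\varepsilon^{p-2}\sup_\Pi\sum_{I\in\Pi}W^\varepsilon(\tilde\mu_1(I),\tilde\mu_2(I))\,d\varepsilon\\&\asymp_pJ_p+\int_0^\infty\varepsilon^{p-2}\sup_\Pi\sum_{I\in\Pi}(\beta(I)-\varepsilon)_+\,d\varepsilon .\end{aligned}$$

2. *It satisfies* (2) *and, more precisely,*

$$\mathbb EK(\tilde\mu_1,\tilde\mu_2)^p\le C_p\Big(J_p+\sup_\Pi\sum_{I\in\Pi}\beta(I)^p\Big).$$

3. *If $|y_1-y_2|\le\delta$ and $\beta(I)\le\delta$ for all $I$, where $\delta>0$, then*

$$\mathbb EK(\tilde\mu_1,\tilde\mu_2)\le C\delta\log^6(e+J_1/\delta).$$

Theorem 1 is the limit of a statement about finitely many variables. A law is *unimodal* if it consists of a possible atom at some point and a density that is nondecreasing to the left of that point and nonincreasing to the right. We identify $X\in\mathbb R^n$ with the signed measure $X(I)=\sum_{k\in I}X_k$.

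**Theorem 2.** *Let $X$ and $Y$ be random vectors in $\mathbb R^n$, each with independent coordinates, such that $W_1(X_k,Y_k)<\infty$ for all $k$. Let $g_k$ be the difference $Y_k-X_k$ under the quantile coupling, and set*

$$J_p=\sum_k\mathbb E|g_k|^p,\qquad J(\varepsilon)=\sum_k\mathbb E(|g_k|-\varepsilon)_+ .$$

*Then Theorem 1 and Corollary 1 hold for $X$ and $Y$, with* (S) *replaced by unimodality of every $X_k$, and with the $g_k$ in place of $y_1-y_2$.*

No moments of $X_k$ or $Y_k$ are required. When variances exist and agree, the Fourier term can often be dropped.

**Corollary 2.** *In Theorem 2, let $X_k$ be unimodal and let $X_k,Y_k$ have the same mean and the same finite variance $v_k$. Suppose that $|\mathbb Ee^{i\xi X_k}|\le1-c_0\min(1,v_k\xi^2)$ for some $c_0>0$ and all $k,\xi$. Then, for $p\ge2$, the coupling satisfies*

$$\mathbb E\max_{j\le n}\Big|\sum_{k\le j}(X_k-Y_k)\Big|^p\le C_{p,c_0}\sum_{k\le n}W_p^p(X_k,Y_k).$$

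The condition on characteristic functions holds for translates and dilates of any fixed unimodal density with finite variance. For centered Gaussian $X_k$ we have $W_p^p(X_k,Y_k)\le C_p\mathbb E|Y_k|^p$, which gives (1). Unlike (1), the new bound vanishes as the two laws approach each other in $W_p$. We have not optimized the constants or the logarithmic powers, and we do not recover the sharp $\log n$ rate of [12].

*Remark 1.* Unimodality cannot be omitted from Theorem 2. Let $n=2m$ with $m\ge9$, and let $\eta=m^{-1/2}$. Let the coordinates of $X$ be alternately random signs and standard Gaussians. Let those of $Y$ be alternately $1+\eta$ times random signs and centered Gaussians of variance $2-(1+\eta)^2$. A sign plus a standard Gaussian has a log-concave density. Corollary 2, applied to sums of pairs, therefore gives $W_p^p(X(I),Y(I))\le C_p|I|\eta^p$. The right side of (2) is thus $O(m^{1-p/2})$.

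Now take any coupling and put $M=K(X,Y)$. Let $S,S'$ be the total sums, and let $R,R'$ be the sums of the signs divided by $\sqrt m$. Since $R=R'$ on $\{M<1\}$,

$$1=\mathbb E(S'R')-\mathbb E(SR)\le\|M\|_2+C\sqrt m\,\mathbb P(M\ge1)^{1/2}.$$

Hence $\mathbb EM^p\ge c_p/m$ for $p\ge2$, and (2) fails for $p>4$.

## 4 Gamma Completely Random Measures

Write $\mathrm{Ga}(b,\alpha)$ for the CRM with intensity $s^{-1}e^{-bs}ds\,\alpha(dx)$. For $0\le\sigma\le1/2$, let $\tilde\gamma_\sigma$ be the generalized gamma CRM with intensity $\varrho_\sigma(s)ds\,\alpha(dx)$, where

$$\varrho_\sigma(s)=\frac{(1-\sigma)^{1-\sigma}}{\Gamma(1-\sigma)}\,s^{-1-\sigma}e^{-(1-\sigma)s}.$$

The mean and the variance of $\tilde\gamma_\sigma(I)$ both equal $\alpha(I)$, and $\tilde\gamma_0\sim\mathrm{Ga}(1,\alpha)$.

**Theorem 3.** *Let $\alpha,\alpha_1,\alpha_2$ be finite and diffuse. The infima below are over all couplings.*

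1. *Let $\tilde\mu_i\sim\mathrm{Ga}(b,\alpha_i)$, where $e^{-\eta}\alpha_1\le\alpha_2\le e^\eta\alpha_1$ for some $\eta>0$. With $\delta=K(\alpha_1,\alpha_2)+\eta$,*

$$\frac{K(\alpha_1,\alpha_2)}b\le\inf\mathbb EK(\tilde\mu_1,\tilde\mu_2)\le\frac{C\delta}b\log^6\Big(e+\frac{|\alpha_1-\alpha_2|(\mathbb R)}\delta\Big).$$

2. *For $1<p<\infty$ and $0\le\sigma\le1/2$,*

$$\inf\big(\mathbb E\|\tilde\gamma_\sigma-\tilde\gamma_0\|_{(p)}^p\big)^{1/p}\asymp_p\sigma\,\alpha(\mathbb R)^{1/p}.$$

*Remark 2.* The left side in part 1 is the exact value of $d_W$ found in [4]. When $\eta$ is of the order of $K(\alpha_1,\alpha_2)$, a single coupling attains this value uniformly in $x$, up to a logarithmic factor.

*Remark 3.* Let $A=\alpha(\mathbb R)\ge4$. In part 2, the jump-by-jump coupling has a root mean square error of order $\sigma A^{1/2}$ in the total mass. Ours has a uniform error $O(\sigma A^{1/p})$ for every $p$.

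Normalization increases the Kolmogorov distance by a factor of at most $2/\tilde\gamma_0(\mathbb R)$, and $\mathbb E\tilde\gamma_0(\mathbb R)^{-2}\le C/A^2$. The Dirichlet process and this normalized generalized gamma process can therefore be coupled at expected Kolmogorov distance at most $C_p\sigma A^{1/p-1}$, for every $p\ge2$.

## 5 Proofs

The main task is to prove (5) in the setting of Theorem 2. We deform both laws into a common one by linear interpolation, as in [17], and integrate a velocity field along the deformation. The obvious field moves each coordinate separately and has large partial sums. We correct it by divergence-free fields that pass each displacement to other coordinates in the same block. This leaves a remainder whose mean is a difference of truncated variances, which $\beta$ controls.

### 5.1 Reductions and a Fourier estimate

The inequality $\mathsf M\le\mathsf P$ is immediate. Jensen's inequality gives $(\beta(I)-\varepsilon)_+\le W^\varepsilon(X(I),Y(I))$. Also, $J(\varepsilon)$ is the sum of $W^\varepsilon$ over singletons. Hence $\mathsf L\le2\mathsf M$.

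For (5), we may assume that $\mathsf L\not\equiv0$ and that the integral is finite for one, hence for all, $t$.

We may also assume that $\mathbb Eg_k=0$. Indeed, let $d=(\mathbb Eg_k)_k$. Letting $\xi\to0$ shows that $|d(I)|\le\beta(I)$, so the profile of $V_\varepsilon(d)$ is at most $\mathsf L$. Replacing $Y$ by $Y-d$ at most doubles $\beta$ and $\mathsf L$. Since $\mathsf L$ is nonincreasing, the additional term $\mathsf L(t)$ is absorbed by the integral in (5). Finally, we translate each pair $(X_k,Y_k)$ so that $X_k$ has a mode at zero.

Let $(a_k,b_k)$ be the quantile coupling, so that $g_k=b_k-a_k$, and put $z_k=|a_k|\vee|b_k|$. Define

$$q_k(\lambda)=\mathbb E(|g_k|-\lambda)_+,\qquad H_k(h)=\mathbb E\min(1,z_k^2/h^2),$$

$$D_k(h)=\mathbb E[\cos(a_k/h)-\cos(b_k/h)],$$

with $H_k(0)=\mathbb P(z_k>0)$ and $H_k(\infty)=0$. For an interval $I$ of indices let $H_I=\sum_{k\in I}H_k$ and

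$$\Omega_I(\lambda)=\sum_{k\in I}q_k(\lambda)+\sup_{\Pi\text{ in }I}\sum_{I'\in\Pi}(\beta(I')-\lambda)_+ .$$

This is superadditive in $I$. We write $\Omega$ when $I=\{1,\dots,n\}$, and we let $\lambda(t)$ solve $\Omega(\lambda)=t\lambda$. Then $0<\lambda(t)\le\mathsf L(t)$.

**Lemma 1.** *Let $\omega$ be a nonnegative superadditive function of intervals. Every $I$ splits into at most $1+2\omega(I)$ intervals, each of which is a singleton or has $\omega\le1$.*

*Proof.* Starting from the left, repeatedly take the longest interval with $\omega\le1$, or a singleton if there is none. The union of two consecutive pieces has $\omega>1$. ∎

**Lemma 2.** *For $0<h<\infty$ and $\lambda>0$,*

$$h\Big|\sum_{k\in I}D_k(h)\Big|\le C\{\Omega_I(\lambda)+\lambda(1+H_I(h))\}.$$

*Proof.* Split $I$ into at most $1+32H_I(h)$ pieces $I'$, each a singleton or satisfying $H_{I'}(h)\le1/16$. For a singleton, $h|D_k(h)|\le\beta(\{k\})$.

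Consider a piece of the second kind. Let $\varphi_k,\chi_k$ be the characteristic functions of $a_k,b_k$ at $1/h$, and write $H_k$ for $H_k(h)$. Both numbers are within $2\sqrt{H_k}\le1/2$ of $1$, and both have modulus at least $1-2H_k$. Since $\mathbb Eg_k=0$,

$$h|\chi_k-\varphi_k|\le2\mathbb E[|g_k|\min(1,z_k/h)]\le2q_k(\lambda)+2\lambda\sqrt{H_k}.$$

For the principal logarithm it follows that

$$h|\log\chi_k-\log\varphi_k-(\chi_k-\varphi_k)|\le4\sqrt{H_k}\,h|\chi_k-\varphi_k|\le2q_k(\lambda)+8\lambda H_k .$$

The products of the $|\varphi_k|$ and of the $|\chi_k|$ over $I'$ are at least $7/8$, and they differ by at most $\beta(I')/h$. Taking real parts and summing gives

$$h\Big|\sum_{k\in I'}D_k(h)\Big|\le2\beta(I')+2\sum_{k\in I'}q_k(\lambda)+\lambda .$$

Now sum over the pieces, using $\beta\le\lambda+(\beta-\lambda)_+$. ∎

### 5.2 One coordinate

We drop the index $k$. Let $\tau$ be uniform on $[0,3/2]$ and independent of $(a,b)$. This interval is chosen so that $\mathbb E\tau=\mathbb E\tau^2=3/4$. The intermediate law is

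$$Q=\tfrac12\mathcal L(a)+\tfrac12\mathcal L(a+\tau g).$$

Fix $\iota\in\{0,1\}$, and put $R=\mathcal L(a+\iota g)$ and $\kappa=\iota-3/8$. Test functions $\phi$ are continuously differentiable, with $\phi$ and $\phi'$ bounded.

**Lemma 3.** *There is $f\in L^1(Q)$ such that $\int\phi\,d(R-Q)=\int\phi'f\,dQ$. For $\lambda>0$ and $0\le h\le\infty$ there is $f^{h,\lambda}$ such that*

$$|f^{h,\lambda}|\le C\lambda,\qquad\|f-f^{h,\lambda}\|_{L^1(Q)}\le C\{q(\lambda)+\lambda H(h)\}. \tag{6}$$

*For finite $h$ there is also $G^{h,\lambda}$ such that*

$$\int\phi f^{h,\lambda}dQ=\int\phi'G^{h,\lambda}dQ, \tag{7}$$

$$|G^{h,\lambda}|\le C\lambda h,\qquad\|G^{h,\lambda}\|^2_{L^2(Q)}\le C\lambda^2h^2H(h), \tag{8}$$

$$\|G^{h,\lambda}-G^{h',\lambda'}\|_{L^1(Q)}\le4(h\vee h')\|f^{h,\lambda}-f^{h',\lambda'}\|_{L^1(Q)}. \tag{9}$$

*Both functions vanish for $h=0$. For $0<h<\infty$,*

$$\Big|\int G^{h,\lambda}dQ-\kappa h^2D(h)\Big|\le Ch\{q(\lambda)+\lambda H(h)\}. \tag{10}$$

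*Proof.* On $[0,3/2]$ let $w(v)=\mathbb 1_{v<\iota}-\frac12\mathbb P(\tau>v)$. Then $|w|\le1$ and $\int w\,dv=\int2vw\,dv=\kappa$. For an event $B$ let $\bar g_B=\mathbb E(g|B)$, with value zero if $B$ is null. Define a signed measure of total mass zero by

$$\Delta^B(\phi)=\mathbb E\Big[\mathbb 1_B\Big\{g\int_0^{3/2}\phi(a+vg)w(v)\,dv-\kappa\bar g_B\phi(a)\Big\}\Big].$$

It is absolutely continuous with respect to $Q$. For the sure event we have $\bar g_B=0$ and $\Delta^B(\phi')=\int\phi\,d(R-Q)$, and we let $f$ be the density.

Now take $B=\{z\le h,\ |g|\le2\lambda\}$ and let $f^{h,\lambda}$ be the density of $\Delta^B$. The first bound in (6) is clear. The second follows from

$$|\mathbb E(g;B)|=|\mathbb E(g;B^c)|\le\mathbb E(|g|;B^c)\le2q(\lambda)+2\lambda H(h). \tag{11}$$

For finite $h$, the measure $\Delta^B$ is supported in $[-2h,2h]$, and so is the function $\Gamma(y)=\Delta^B((y,\infty))$. We have

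$$\int\phi'\Gamma\,dy=\Delta^B(\phi)=\mathbb E\Big[\mathbb 1_Bg\int\{\phi(a+vg)-\phi(a)\}w\,dv\Big]+\kappa\mathbb E\big[\mathbb 1_B(g-\bar g_B)\{\phi(a)-\phi(0)\}\big].$$

Consequently,

$$\Big|\int\phi'\Gamma\,dy\Big|\le C\lambda\,\mathbb E\Big[\mathbb 1_B\Big\{|g|\,|\phi'(a+\tau g)|+|a|\int_0^1|\phi'(sa)|\,ds\Big\}\Big]. \tag{12}$$

By unimodality, $\mathbb P(y<a\le h)$ is at most $h$ times the density of $a$ at $y>0$, and similarly for $y<0$. So the right side of (12) is at most $C\lambda h\|\phi'\|_{L^1(Q)}$. This shows that $\Gamma\,dy=G^{h,\lambda}dQ$ for a function bounded by $C\lambda h$, which gives (7).

Unimodality also gives $\mathcal L(sa)\le s^{-1}\mathcal L(a)$ for $0<s\le1$. Since $\mathbb E(z^2;B)\le h^2H(h)$ and $\int_0^1s^{-1/2}ds=2$, Cauchy–Schwarz bounds (12) by $C\lambda h\sqrt{H(h)}\,\|\phi'\|_{L^2(Q)}$. This completes (8). Inequality (9) follows from the definition and the support of $\Gamma$.

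Finally,

$$\int G^{h,\lambda}dQ=\int y\,\Delta^B(dy)=\frac\kappa2\mathbb E(b^2-a^2;B)-\kappa\bar g_B\mathbb E(a;B).$$

The last term has modulus at most $h|\mathbb E(g;B)|$. Put $\psi(y)=h^2(1-\cos(y/h))$, so that $h^2D(h)=\mathbb E[\psi(b)-\psi(a)]$. We have $|\psi'|\le h$ everywhere, and $|\psi'(y)-y|\le y^2/h$ for $|y|\le h$. Using the first bound on $B^c$ and the second on $B$, together with (11), gives (10). ∎

### 5.3 The velocity field

Use the same $\iota$ for all coordinates, and let

$$m_\theta=\bigotimes_{k\le n}\{\theta Q_k+(1-\theta)R_k\},\qquad0\le\theta\le1.$$

**Lemma 4.** *For $0<\theta<1$ there are a random vector $\zeta\sim m_\theta$ and a random vector $u=\sum_{l\in\mathbb Z}u_l$, the series converging in $L^1$, such that*

$$\frac d{d\theta}\int F\,dm_\theta=-\frac2\theta\,\mathbb E\langle u,\nabla F(\zeta)\rangle,\qquad F\in C_c^\infty(\mathbb R^n), \tag{13}$$

$$\big(\mathbb E\|u_l\|_{(r)}^r\big)^{1/r}\le Cr^4\,2^{l/r}\lambda(2^l/\theta),\qquad r\ge1. \tag{14}$$

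*Proof.* Write $\lambda_l=\lambda(2^l/\theta)$, so that $\theta\Omega(\lambda_l)=2^l\lambda_l$. Denote the coordinate vectors by $\mathbf e_k$ and the $\ell^1$ norm by $|\cdot|_1$.

*Step 1: sources and absorbers.* Independently declare each index a *source* with probability $\theta/2$, an *absorber* with probability $\theta/2$, and *inert* otherwise. Draw $\zeta_k$ from $R_k$ if $k$ is inert and from $Q_k$ otherwise. By Lemma 3, identity (13) holds with $u$ replaced by

$$u^\circ=\sum_{k\text{ source}}f_k(\zeta_k)\mathbf e_k .$$

We extract a smooth component from each absorber, a splitting device used for example in [2]. Let $Z_k$ be independent with density $\pi(x)\propto\exp\{-1/(x(1-x))\}$ on $(0,1)$. The score $\varsigma=-\pi'/\pi$ satisfies $\mathbb E\varsigma(Z_k)=0$ and $\|\varsigma(Z_k)\|_r\le Cr^2$.

By Khintchine's representation of unimodal laws, $a_k$ is uniform on a random interval with one endpoint at zero. The length of this interval is at least $|a_k|$. Also, $a_k+\tau g_k$ is conditionally uniform on an interval of length $\frac32|g_k|$. The uniform density on $(0,1)$ dominates a fixed multiple of $\pi$, and $z_k^2\le2a_k^2+2g_k^2$.

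We can therefore write $\zeta_k=c_k+\ell_kZ_k$ for absorbers, with $\ell_k\ge0$ and $Z_k$ independent of $(c_k,\ell_k)$ and of the roles. Setting $\ell_k=0$ for the other indices, we can arrange that

$$\mathbb E\min(1,\ell_k^2/h^2)\ge c\,\theta H_k(h),\qquad h>0. \tag{15}$$

All of this is independent across $k$. Let $\mathscr G$ be generated by the roles, the inert coordinates, and the pairs $(c_k,\ell_k)$ of the absorbers. For an interval $I$ put

$$\Lambda_I^2=\sum_{i\in I}\ell_i^2,\qquad T_I=\Lambda_I^{-2}\sum_{i\in I}\ell_i^2\mathbf e_i,\qquad S_I=\Lambda_I^{-2}\sum_{i\in I}\ell_i\varsigma(Z_i),$$

with $T_I=0$ and $S_I=0$ if $\Lambda_I=0$. When $\Lambda_I>0$, the vector $T_I$ is a probability vector on $I$. The Marcinkiewicz–Zygmund inequality, conditionally on $\mathscr G$, and an exponential Markov inequality based on (15) give

$$\|\Lambda_IS_I\|_r\le Cr^3,\qquad\mathbb P(\Lambda_I<h)\le e^{1-c\theta H_I(h)}. \tag{16}$$

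*Step 2: null vectors.* Call a random vector $v$ *null* if $\mathbb E\langle v,\nabla F(\zeta)\rangle=0$ for all $F\in C_c^\infty$. Condition on $\mathscr G$, let $k$ be a source, and let $h<\infty$. We claim that

$$f_k^{h,\lambda}(\zeta_k)T_I-G_k^{h,\lambda}(\zeta_k)S_I\mathbf e_k\qquad\text{and}\qquad G_k^{h,\lambda}(\zeta_k)(S_IT_{I'}-S_{I'}T_I) \tag{17}$$

are null, for any intervals $I,I'$.

Let $\mathbb E_Z$ denote integration over the $Z_i$ alone. Integration by parts gives $\ell_i\mathbb E_Z\partial_iF=\mathbb E_Z[\varsigma(Z_i)F]$, so $\mathbb E_Z\langle T_I,\nabla F\rangle=\mathbb E_Z[S_IF]$. Applying (7) in the variable $\zeta_k$ proves the claim for the first vector.

For $i\ne j$ we have $\ell_j\mathbb E_Z[\varsigma(Z_i)\partial_jF]=\mathbb E_Z[\varsigma(Z_i)\varsigma(Z_j)F]$. The matrix on the left is therefore symmetric. Hence $\mathbb E_Z[S_I\langle T_{I'},\nabla F\rangle]$ is symmetric in $I,I'$, which proves the claim for the second vector.

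*Step 3: blocks.* For $l\ge0$ define the superadditive function

$$\omega_l(I)=\frac12\sum_{i\ge l}4^{l-i}\,\frac{\theta\,\Omega_I(\lambda_i)}{\lambda_i}.$$

It equals $2^l$ on $I_0=\{1,\dots,n\}$, and $\omega_{l+1}\le4\omega_l$. The only block of level zero is $I_0$. Split each block of level $l$ into its children, of level $l+1$, by Lemma 1 applied to $\omega_{l+1}$. Blocks of different levels are regarded as distinct.

Each block has at most nine children, and there are at most $2^{l+2}$ blocks of level $l$. The root and every block of level $l$ that is not a singleton satisfy

$$\theta\,\Omega_I(\lambda_l)\le2\lambda_l. \tag{18}$$

For integers $j\ge1$ let $h_{I,j}=\inf\{h>0:\theta H_I(h)\le j\}$. Then $\theta H_I(h_{I,j})\le j$, with equality if $h_{I,j}>0$, and $h_{I,n}=0$. Let $j(I)$ be the least $j$ with $h_{I,j}\le\Lambda_I$, and put $h_I=h_{I,j(I)}$. These variables are $\mathscr G$-measurable, and (16) gives

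$$h_I\le\Lambda_I,\qquad\mathbb P(j(I)>j)\le e^{1-cj}. \tag{19}$$

For a block $I$ of level $l$ and a source $k\in I$, set

$$f_k^I=f_k^{h_I,\lambda_l}(\zeta_k),\qquad G_k^I=G_k^{h_I,\lambda_l}(\zeta_k).$$

Set both equal to zero when $k$ is not a source. They vanish if $\Lambda_I=0$, and consequently they vanish on every singleton block. They also vanish at all sufficiently high levels. Indeed, $\lambda_l\to0$, so by (18) any other block of high enough level has $\Omega_I(0)=0$, and then all its $g_k$ are zero.

*Step 4: the corrected field.* For a block $I$ with children $I'$ define

$$\begin{aligned}u_I=\sum_{I'}\Big\{&\sum_{k\in I'}\big[f_k^I-f_k^{I'}+(G_k^I-G_k^{I'})S_I\big](\mathbf e_k-T_I)\\&+\Big(\sum_{k\in I'}G_k^{I'}\Big)(S_I+S_{I'})(T_{I'}-T_I)\Big\}.\end{aligned}$$

This vector is supported in $I$. Its coordinates sum to zero, because a term containing $T_I$ or $T_{I'}$ has a zero coefficient whenever that vector is zero.

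Put $A_I=\sum_{k\in I}(f_k^I\mathbf e_k-G_k^IS_IT_I)$. Expanding the products and using (17) shows that $u_I-A_I+\sum_{I'}A_{I'}$ is null. Summing over all blocks, we find that $\sum_Iu_I-A_{I_0}$ is null.

For $l\le0$ let $B_l=\sum_{k\text{ source}}f_k^{\infty,\lambda_l}(\zeta_k)\mathbf e_k$. As $l\to-\infty$ we have $\Omega(\lambda_l)\to0$, so $B_l\to u^\circ$ in $L^1$ by (6). Define

$$u_l=B_l-B_{l+1}\quad(l<0),\qquad u_0=B_0-A_{I_0}+u_{I_0},\qquad u_l=\sum_{I\text{ of level }l}u_I\quad(l>0).$$

Then $u=\sum_lu_l$ differs from $u^\circ$ by a null vector, which proves (13).

*Step 5: moments.* Let $I$ be a block of level $l$ that is not a singleton, and let $I'$ be one of its children. With the convention $0/0=0$, put

$$\Sigma_1=\sum_{k\in I'}\Big(|f_k^I-f_k^{I'}|+\frac{|G_k^I-G_k^{I'}|}{h_I\vee h_{I'}}\Big),\qquad\Sigma_2=\frac1{h_{I'}}\sum_{k\in I'}G_k^{I'} .$$

We claim that

$$\|\Sigma_1\|_r+\|\Sigma_2\|_r\le Cr\lambda_l. \tag{20}$$

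If $I'$ is a singleton, this follows from (6) and (8). Otherwise, first replace $j(I),j(I')$ by fixed integers $j,j'$. Both sums then have independent terms bounded by $C\lambda_l$, and by (18) the following bounds hold.

- By (6) and (9), $\mathbb E\Sigma_1\le C\lambda_l(j+j')$.
- By (8), $\operatorname{Var}\Sigma_2\le C\lambda_l^2j'$.
- By (10) and Lemma 2, $|\mathbb E\Sigma_2|\le C\lambda_lj'$.

For an integer $x\ge j\vee j'$, Bernstein's inequality gives $\mathbb P(\Sigma_1+|\Sigma_2|>C\lambda_lx)\le4e^{-x}$. Returning to the random indices, (19) and a union bound show that this probability is at most $4x^2e^{-x}+2e^{1-cx}$. This proves (20).

Since $h_I\vee h_{I'}\le\Lambda_I$ and $h_{I'}\le\Lambda_{I'}$, the contribution of $I'$ to $|u_I|_1$ is at most

$$2(\Sigma_1+|\Sigma_2|)(1+\Lambda_I|S_I|+\Lambda_{I'}|S_{I'}|).$$

Hölder's inequality, (16) and (20) give $\|\,|u_I|_1\|_r\le Cr^4\lambda_l$. The same argument gives $\|\,|B_0-A_{I_0}|_1\|_r\le Cr^4\lambda_0$.

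At a given level the $u_I$ have disjoint supports and zero sums. Any interval therefore receives a nonzero contribution from at most two of them. It follows that

$$\Big\|\sum_{I\text{ of level }l}u_I\Big\|_{(r)}^r\le2^{r-1}\sum_{I\text{ of level }l}|u_I|_1^r .$$

There are at most $2^{l+2}$ blocks, so (14) holds for $l\ge0$.

For $l<0$, (6) shows that $|u_l|_1$ is a sum of independent nonnegative variables bounded by $C\lambda_l$, with total mean at most $C2^l\lambda_l$. Rosenthal's inequality gives $\|\,|u_l|_1\|_r\le Cr2^{l/r}\lambda_l$, which proves (14) in this case too. ∎

### 5.4 Proof of (5) for vectors

For an integrable random vector $v$ put

$$\|v\|_{[t]}=\inf_{\varepsilon\ge0}\{\varepsilon+t^{-1}\mathbb EV_\varepsilon(v)\}.$$

The function $V_\varepsilon(v)$ is jointly convex and positively homogeneous in $(\varepsilon,v)$. Hence $\|\cdot\|_{[t]}$ is a norm that depends only on the law of $v$ and does not increase under conditional expectation. For fixed $n$ and $t$ it is equivalent to the $L^1$ norm. From $(|y|-\varepsilon)_+\le|y|^r\varepsilon^{1-r}$ we obtain

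$$\|v\|_{[t]}\le2t^{-1/r}\big(\mathbb E\|v\|_{(r)}^r\big)^{1/r}. \tag{21}$$

Let $\Psi(x)=\min(1,x)\log^4(e+x)$. Apply (14) and (21) with $r=1+\log_+(2^l/t)$ to get

$$\|u\|_{[t]}\le C\sum_l\Psi(2^l/t)\lambda(2^l/\theta).$$

The construction in Lemma 4 is Borel in $\theta$, so $v_\theta(x)=-\frac2\theta\mathbb E(u|\zeta=x)$ has a jointly Borel version. Moreover,

$$\begin{aligned}\int_0^1\|v_\theta(\zeta)\|_{[t]}\,d\theta&\le C\sum_l\Psi(2^l/t)\int_{2^l}^\infty\lambda(s)\frac{ds}s\\&\le C\int_0^\infty\lambda(st)\frac{\log^5(e+s)}{1+s}\,ds<\infty.\end{aligned} \tag{22}$$

We now use the superposition principle [1, Theorem 3.4]. Suppose that a weakly continuous family of probability measures $m_\theta$ on $\mathbb R^n$ solves $\partial_\theta m_\theta+\operatorname{div}(v_\theta m_\theta)=0$, with $\int_0^1\int|v_\theta|\,dm_\theta\,d\theta<\infty$. Then there is a random absolutely continuous curve $x_\theta$ with $x_\theta\sim m_\theta$ for all $\theta$ and $\dot x_\theta=v_\theta(x_\theta)$ almost everywhere.

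Its hypotheses hold by (13) and (22). Minkowski's inequality bounds $\|x_1-x_0\|_{[t]}$ by (22), for all $t$ at once. Taking $\iota=0$ and $\iota=1$, we have coupled each of $X$ and $Y$ with a vector of law $\bigotimes_kQ_k$. Gluing the two couplings along this vector proves (5). ∎

### 5.5 Proof of Theorem 1

Let $\Pi_n$ be the partition of $\mathbb R$ by the points $j2^{-n}$, $|j|\le n2^n$. We first show that

$$\sum_{I\in\Pi_n}W^\varepsilon(\tilde\mu_1(I),\tilde\mu_2(I))\longrightarrow J(\varepsilon). \tag{23}$$

For nonincreasing integrable functions on $(0,\infty)$ let

$$\Phi(F_1,F_2)=\int_0^\infty(|F_1^{-1}(r)-F_2^{-1}(r)|-\varepsilon)_+\,dr .$$

This functional is positively homogeneous, and it is $1$-Lipschitz in $L^1$ in each argument. If $F_{i,I}$ is the survival function of $\tilde\mu_i(I)$, the terms in (23) are $\Phi(F_{1,I},F_{2,I})$.

Put $U_{i,I}(s)=\nu_i((s,\infty)\times I)$, and let $M_{i,I}$ be the largest jump of $\tilde\mu_i$ in $I$. The survival function of $M_{i,I}$ lies below both $F_{i,I}$ and $U_{i,I}$, and these two have the same integral. Therefore

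$$\sum_{I\in\Pi_n}\|F_{i,I}-U_{i,I}\|_1\le2\,\mathbb E\Big[\tilde\mu_i(\mathbb R)-\sum_{I\in\Pi_n}M_{i,I}\Big]\longrightarrow0,$$

because the jumps have distinct locations. If $I$ is the cell containing $x$, martingale convergence gives $U_{i,I}(s)/\alpha(I)\to\rho_i((s,\infty)|x)$ in $L^1(ds\,\alpha(dx))$. This proves (23). The inequalities $\frac12\mathsf L\le\mathsf M\le\mathsf P$ now follow as in Section 5.1.

Assume (S). We may suppose that the integral in (5) is finite, and we check that it remains finite with $\mathsf M$ in place of $\mathsf L$. The profile of $J(\varepsilon)$ is the running average of the decreasing rearrangement of $|y_1-y_2|$. By the Hardy–Littlewood criterion, its integrability near zero is equivalent to

$$\iint|y_1-y_2|\log_+|y_1-y_2|\,dr\,\alpha(dx)<\infty.$$

Let $Z=|\tilde\mu_1-\tilde\mu_2|(\mathbb R)$ under the jump-by-jump coupling. Then $\mathbb EZ\log_+Z<\infty$ by [21, Theorem 25.3]. The function $\mathsf M$ is bounded by the profile of $\mathbb E(Z-\varepsilon)_+$. That profile is integrable near zero and is at most $\mathbb EZ/t$, which gives the required finiteness.

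Self-decomposable laws are unimodal [21, Theorem 53.1]. Section 5.4 therefore applies to the vectors of masses on $\Pi_n$. Their profiles $\mathsf L_n$ satisfy $\mathsf L_n\le2\mathsf M$, and $\limsup_n\mathsf L_n\le\mathsf L$ by (23).

Extend each of these couplings to the entire measures by conditional distributions. Consider the joint laws of the masses of all cells of all the partitions. They have fixed marginals on a countable product of lines, so a subsequence converges weakly, and the limit defines a coupling of $\tilde\mu_1,\tilde\mu_2$.

The truncated variation is the increasing limit of its discretizations on $\Pi_n$. It is therefore lower semicontinuous, jointly in $\varepsilon$ and the cell masses. For fixed $t$, the nearly minimizing values of $\varepsilon$ in the discrete path profiles are bounded, so $\mathsf P(t)$ is at most the upper limit of those profiles. The reverse Fatou lemma now gives (5). ∎

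### 5.6 Proofs of the corollaries

*Proof of Corollary 1.* The argument applies to CRMs and to vectors, so it also completes Theorem 2. Write the right side of (5) as $\mathcal A\mathsf L(t)$. Since

$$\int_0^\infty s^{-1/p}\,\frac{\log^5(e+s)}{1+s}\,ds<\infty,$$

Minkowski's inequality shows that $\mathcal A$ is bounded on $L^p(0,\infty)$. Together with $\frac12\mathsf L\le\mathsf M\le\mathsf P$, (3) and (4), this gives part 1.

Let $M=K(\tilde\mu_1,\tilde\mu_2)$. Since $(M-\varepsilon)_+\le V_\varepsilon(\tilde\mu_1-\tilde\mu_2)$, the upper $t$-quantile of $M$ is at most $\mathsf P(t)$. Hence $\|M\|_p\le\|\mathsf P\|_{L^p(0,1)}$. The same inequality gives $\mathbb EM\le\mathsf P(1)$.

We have $\mathsf L\le\mathsf L'+\mathsf L''$, where $\mathsf L'$ and $\mathsf L''$ are the profiles of the jump term and of the Fourier term. By (3) and (4), $\|\mathcal A\mathsf L'\|_p^p\le C_pJ_p$. Put $B^p=\sup_\Pi\sum_{I\in\Pi}\beta(I)^p$. As in (21), $\mathsf L''(t)\le2Bt^{-1/(2p)}$, and so $\mathcal A\mathsf L''(t)\le C_pBt^{-1/(2p)}$. This function belongs to $L^p(0,1)$, which proves the display in part 2.

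Both $B^p$ and $J_p$ are at most the supremum in (2). For $J_p$ and CRMs, this follows from (3), (23) and Fatou's lemma. Thus (2) holds.

In part 3, the jump-by-jump or termwise coupling gives $\sum_{I\in\Pi}\beta(I)\le J_1$. Hence $\mathsf L(t)\le\min(\delta,2J_1/t)$. Insert this in (5) with $t=1$. ∎

*Proof of Corollary 2.* Let $\eta=(\sum_{k\in I}\|g_k\|_p^p)^{1/p}$. By part 2 of Corollary 1, it suffices to prove that $\beta(I)\le C_{c_0}\eta$.

Center $X_k,Y_k$ at their common mean, and let $\varphi_k,\chi_k$ be their characteristic functions at $\xi$. Put $s_k=\min(1,v_k\xi^2)$, $S=\sum_{k\in I}s_k$ and $p'=p/(p-1)\le2$.

The derivative of $e^{i\xi y}-i\xi y+\xi^2y^2/2$ has modulus at most $2|\xi|\min(|\xi y|,|\xi y|^2)$, and $\min(x,x^2)^{p'}\le x^2$ for $x\ge0$. We combine these facts with the matching moments, Hölder's inequality and the trivial bound $|\chi_k-\varphi_k|\le|\xi|\|g_k\|_p$. This gives

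$$|\chi_k-\varphi_k|\le C|\xi|\,\|g_k\|_p\,s_k^{1/p'},\qquad\sum_{k\in I}|\chi_k-\varphi_k|\le C|\xi|\eta S^{1/p'} .$$

If $|\xi|\eta$ is at most a sufficiently small constant depending on $c_0$, telescoping the products yields

$$\frac1{|\xi|}\Big|\prod_{k\in I}\chi_k-\prod_{k\in I}\varphi_k\Big|\le C\eta S^{1/p'}\exp\{-c_0S+C|\xi|\eta S^{1/p'}\}\le C_{c_0}\eta .$$

Otherwise the left side is at most $2/|\xi|\le C_{c_0}\eta$. ∎

### 5.7 Proof of Theorem 3

In part 1, the lower bound follows by taking means. The function $E(y)=\int_y^\infty s^{-1}e^{-s}ds$ satisfies $E(y+\eta)\le e^{-\eta}E(y)$, so $|y_1-y_2|\le\eta/b$. At each $x$ the two tails are ordered, so $J_1=|\alpha_1-\alpha_2|(\mathbb R)/b$. Gamma laws with a common rate are stochastically ordered, and therefore

$$\beta(I)\le|\alpha_1(I)-\alpha_2(I)|/b\le2K(\alpha_1,\alpha_2)/b.$$

The upper bound now follows from part 3 of Corollary 1.

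For part 2, let $U_\sigma$ be the tail integral of $\varrho_\sigma$, and let $y_\sigma$ be its inverse. Uniformly in $0\le\sigma\le1/2$,

$$|\partial_\sigma\varrho_\sigma(s)|\le C(1+s+|\log s|)\varrho_\sigma(s),\qquad|\partial_\sigma U_\sigma(s)|\le Cs(1+\log^2s)\varrho_\sigma(s).$$

Consequently,

$$\|\partial_\sigma y_\sigma\|_p^p=\int|\partial_\sigma U_\sigma/\varrho_\sigma|^p\varrho_\sigma\,ds\le C_p,$$

and $\|y_\sigma-y_0\|_p\le C_p\sigma$. Conversely, the third moment of $\varrho_\sigma$ is $(2-\sigma)/(1-\sigma)$, so Hölder's inequality gives

$$\sigma\le\int(y_\sigma^3-y_0^3)\,dr\le C_p\|y_\sigma-y_0\|_p .$$

Hence $J_p\asymp_p\sigma^p\alpha(\mathbb R)$. This proves the lower bound, because every coupling satisfies

$$\mathbb E\|\tilde\gamma_\sigma-\tilde\gamma_0\|_{(p)}^p\ge\sup_\Pi\sum_{I\in\Pi}W_p^p(\tilde\gamma_\sigma(I),\tilde\gamma_0(I))\ge J_p.$$

Let $\psi_\sigma(\xi)=\int(1-e^{i\xi s})\varrho_\sigma(s)\,ds$ and $x=\min(1,\xi^2)$. Then $\operatorname{Re}\psi_\sigma\ge cx$. The first two moments of $\varrho_\sigma$ do not depend on $\sigma$, and $\int(s+s^3)|\varrho_\sigma-\varrho_0|\,ds\le C\sigma$. It follows that $|\psi_\sigma-\psi_0|\le C\sigma|\xi|x$, and so

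$$\beta(I)\le C\sigma\sup_{0\le x\le1}\alpha(I)x\,e^{-c\alpha(I)x}\le C\sigma\min(1,\alpha(I)).$$

Thus $\sup_\Pi\sum_{I\in\Pi}(\beta(I)-\varepsilon)_+$ is at most $C\sigma\alpha(\mathbb R)$, and it vanishes for $\varepsilon>C\sigma$. Part 1 of Corollary 1 gives $\mathbb EN_p(\tilde\gamma_\sigma-\tilde\gamma_0)\le C_p\sigma^p\alpha(\mathbb R)$, which proves the upper bound. ∎
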